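# A Multi-Tube ν-SV Method and the Limits of Convex Adaptation to Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ν-SV method for regression (ν-SVR) and its monomial variants make the tube width a variable of a convex program. This removes the need to know the variance of the noise, but its form must still be supplied. We determine how far one convex program can learn the form as well. For linear regression with $N$ samples, $d$ Gaussian features and unknown symmetric log-concave noise, we compare fixed convex costs of the residual vector with the best estimator that knows the noise law. We show that the smallest possible worst-case ratio of errors is $\exp(\Theta(\sqrt{\ln\ln(N/d)}))$. This is unbounded, yet smaller than every power of $\ln(N/d)$. It is attained by a new linear program, multi-tube ν-SVR, in which the narrower tubes set the weights of the wider ones. For polynomial noise of unknown degree and variance, this method is within an absolute constant of optimal. We also show that exact adaptation is impossible: no convex cost is asymptotically efficient for two different noise laws of equal entropy.

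## I. Introduction

Support Vector regressors (SVRs) are trained by minimising a convex function of the residuals. In ν-SVR [1] the tube width is optimised together with the regression function. As a result, the efficiency calculation of [2] gives a best value of ν that depends on the form of the noise but not on its variance.

Shilton, Lai and Palaniswami [3] extended this property to monomial costs, seeking one method that performs well over a wider range of noise laws. Their optimal parameters still depend on the degree of the polynomial noise. This suggests a question. One extra variable lets a convex program adapt to the variance. Can further variables let it adapt to the form?

Adaptation is possible if the data are inspected before the cost is chosen. Stone [4] and Bickel [5] obtain full asymptotic efficiency by estimating the score function. Feng et al. [6] estimate the best convex loss and then minimise it. Kao, Xu and Zhang [7] select the exponent of an $L_p$ loss, with guarantees up to logarithmic factors. For location estimation under symmetric log-concave noise, Compton and Valiant [8] match the known-noise rate up to logarithmic factors. Wang and Gao [9] obtain instance optimality there using quantile gaps at geometric levels, quantities that also appear in our construction.

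These procedures do not minimise a single convex cost fixed in advance. Rank regression [10] does, and fixed rank scores can be chosen to maximise the worst efficiency over a family [11], but such scores do not respond to the data. Compton and Schramm [12] prove a barrier for sums of a scalar convex loss in a planted regression problem. Our question concerns arbitrary convex functions of the whole residual vector, and so allows any number of auxiliary variables.

We answer it for symmetric log-concave noise. This is the class whose maximum-likelihood costs are convex, so convexity is no handicap when the noise is known. To our knowledge, neither our upper bound nor our lower bound was previously available.

In section II we define the problem, state the main theorem and rule out exact adaptation. In section III we introduce multi-tube ν-SVR and bound its error. Section IV gives a lower bound for all convex costs. In section V we combine these results and treat polynomial noise. Two technical proofs are left to the appendix.

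## II. Convex Regressors

### A. The Price of Adaptation

The training set consists of $N$ independent pairs with

$$z_i=\mathbf w^T\mathbf x_i+\xi_i,\qquad \mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf I_d),$$

where $\xi_i$ is independent of $\mathbf x_i$ and has density $f$. The matrix $\mathbf X$ has rows $\mathbf x_i^T$. Any non-singular feature covariance reduces to this case if error is measured in the prediction norm. We write $|\cdot|$ for Euclidean length, and $c,C$ for positive absolute constants that may change between occurrences.

A *cost* is a convex function $\Phi:\Re^N\to\Re$ that is invariant under permutations and sign changes of the coordinates, is zero at $\mathbf 0$, and is positive elsewhere. It may depend on $N$ and $d$ but not on the data. A *convex regressor* is a measurable choice

$$\hat{\mathbf w}\in\arg\min_{\mathbf u}\Phi(\mathbf z-\mathbf X\mathbf u).$$

For example, unregularised monomial ν-SVR has the cost

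$$\Phi(\mathbf r)=\min_{\epsilon\ge0}\Big\{\nu\epsilon^q+\tfrac1N\sum_i|r_i|_\epsilon^q\Big\},\qquad |r|_\epsilon=\max(|r|-\epsilon,0).$$

For any estimator define the error radius

$$\Delta(\hat{\mathbf w},f)=\inf\{h:\Pr(|\hat{\mathbf w}-\mathbf w|\le h)\ge0.9\text{ for all }\mathbf w\}.$$

Let $\Delta^*(f)$ be its infimum over all estimators, including those that know $f$. The *price* of a noise class $\mathcal C$ is

$$\Pi(\mathcal C)=\inf_{\hat{\mathbf w}\text{ convex}}\ \sup_{f\in\mathcal C}\frac{\Delta(\hat{\mathbf w},f)}{\Delta^*(f)}.$$

We consider three classes:

- $\mathcal F_\infty$, all symmetric log-concave densities.
- $\mathcal F_K$, those for which $\ln f$ is finite and piecewise linear on $[0,\infty)$ with at most $K$ pieces.
- $\mathcal P$, the polynomial densities $f(y)\propto e^{-|y/\sigma|^p}$ with $p\ge1$ and $\sigma>0$.

*Theorem 1:* There are absolute constants $K_0,n_0$ such that, whenever $K_0\le K\le\infty$ and $N/d\ge n_0$,

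$$e^{c\sqrt{\ln\Lambda}}\le\Pi(\mathcal F_K)\le e^{C\sqrt{\ln\Lambda}},\qquad \Lambda=\min\{K,\ln(N/d)\},$$

and $\Pi(\mathcal P)\le C$. The upper bounds are attained by scale-equivariant linear programs of polynomial size.

The proof is completed in section V.

### B. The Noise Profile

For $f\in\mathcal F_\infty$ define $Q$ and the *profile* $\phi$ on $(0,1]$ by

$$\Pr(|\xi|>Q(t))=t,\qquad Q(1)=0,\qquad \phi(t)=2f(Q(t)).$$

The profiles are exactly the positive, non-decreasing, concave functions [13], and $Q(t)=\int_t^1du/\phi(u)$. Hence $\lambda(t)=t/\phi(t)$ is non-decreasing and $\lambda(t)/t$ is non-increasing.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. The score $\psi=-f'/f$ satisfies $\psi(Q(t))=\phi'(t)$. If the Fisher information $I=I(f)$ is finite, then $\phi(0+)=0$ and $I=\|\phi'\|^2$. For $a\ge0$ with primitive $A(t)=\int_0^ta$, Fubini's theorem gives

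$$\langle a,Q\rangle=\int_0^1\frac{A(t)}{\phi(t)}\,dt.\tag{1}$$

For $\mathbf r\in\Re^N$, let $\mathbf r^*(t)$ be the $\lceil tN\rceil$-th largest of the $|r_i|$. We use the rearrangement inequalities $\mathbf a^T\mathbf r\le N\langle\mathbf a^*,\mathbf r^*\rangle$ and $\|\mathbf r^*-\mathbf y^*\|\le|\mathbf r-\mathbf y|/\sqrt N$.

### C. Asymptotic Efficiency for Two Forms of Noise

Fix $d$. A sequence of regressors is *efficient* at $f$ if

$$\sqrt N(\hat{\mathbf w}-\mathbf w)=\frac{\mathbf X^T\psi(\boldsymbol\xi)}{I\sqrt N}+o_P(1).$$

This is the standard characterisation of regular estimators attaining the Cramér–Rao bound ([14], lemma 8.14).

*Theorem 2:* Let $f_1\ne f_2$ in $\mathcal F_\infty$ have finite Fisher information and equal entropy. No sequence of convex regressors is efficient at both.

*Proof:* Take $\mathbf w=\mathbf 0$ and suppose efficiency at $f_1$. Almost surely $\Phi$ has a non-zero gradient at $\boldsymbol\xi$. Let $\mathbf a$ be its unit direction, and let $\mathbf e$ be the unit direction of $\psi_1(\boldsymbol\xi)$.

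Convexity gives $\mathbf a^T\mathbf X\hat{\mathbf w}\ge0$, so $(\mathbf X^T\mathbf a)^T(\mathbf X^T\mathbf e)\ge-o_P(1)$. Given $\boldsymbol\xi$, these are standard normal vectors with coordinatewise correlation $\mathbf a^T\mathbf e$. The probability that their inner product is below $-1$ is continuous in the correlation and positive on $[-1,1)$. Hence $|\mathbf a-\mathbf e|\to0$ in probability.

Couple a sample $\boldsymbol\xi'$ from $f_2$ to $\boldsymbol\xi$ by using the same signs and quantile levels. By the law of large numbers and (1), in probability,

$$\frac{\mathbf a^T(\boldsymbol\xi'-\boldsymbol\xi)}{\sqrt N}\to\frac1{\sqrt{I(f_1)}}\Big(\int_0^1\frac{\phi_1}{\phi_2}-1\Big).$$

The entropy of a density with profile $\phi$ is $-\int\ln(\phi/2)$. Thus $\int\ln(\phi_1/\phi_2)=0$, and the limit is positive by Jensen's inequality. So $\Phi(\boldsymbol\xi')>\Phi(\boldsymbol\xi)$ with probability tending to one. Efficiency at $f_2$ would give the opposite inequality. ∎

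Rescaling can give a density any entropy. A convex regressor that is efficient for one form of noise at every variance is therefore efficient for no other form. The underlying conflict is that $\phi'$ is the gradient of entropy with respect to $Q$, and entropy is concave in $Q$. This is the one-dimensional case of McCann's displacement convexity [15].

## III. Multi-Tube ν-SV Regression

A convex cost must put more weight where the residuals are more spread out, whereas efficiency calls for less. Our method obeys the first rule at each tube and applies the second to all subsequent tubes. Log-concavity ensures that the spread cannot change too much from one tube to the next.

### A. The Cost Function

Fix $B\ge10^{12}$ and an integer $n\ge1$. Put $\eta=10^{-3}$ and define $\mu\in(0,\frac12]$ by $B^{-\mu/2}=\eta$. For $0\le k\le n$ let $\nu_k=B^{-k}$ and

$$V_k(\mathbf r)=\min_{\epsilon_k\ge0}\Big\{\epsilon_k+\frac1{\nu_kN}\sum_i|r_i|_{\epsilon_k}\Big\}=\frac1{\nu_k}\int_0^{\nu_k}\mathbf r^*(t)\,dt.\tag{2}$$

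This is the standard ν-SVR cost, written as a conditional value-at-risk [16]. The gaps $D_k=V_{k+1}-V_k$ are non-negative.

For a *path* $\theta\in\{0,1\}^n$, define weights $W_k$ and reference gaps $R_k$ by $W_0=R_0=1$ and

$$(W_{k+1},R_{k+1})=\begin{cases}(\eta W_k,\ R_k/B)&\text{if }\theta_k=0,\\ (W_k/(\eta B),\ R_k)&\text{if }\theta_k=1.\end{cases}$$

Then $W_{k+1}\le\eta W_k$ and $R_k\le1$. By induction,

$$W_k/\sqrt{\nu_k}=(\sqrt{\nu_k}/R_k)^{1-\mu}.\tag{3}$$

The *multi-tube cost* is

$$\Phi=\max_\theta H_\theta,\qquad H_\theta=4V_0+\sum_{k=0}^{n-1}W_k\big[D_k+\theta_k(D_k-R_kV_0)\big].\tag{4}$$

Collect terms as $H_\theta=\sum_{k=0}^nc_kV_k$. Then

$$\begin{aligned}c_0&=3-\theta_0-\textstyle\sum_k\theta_kW_kR_k\in[\frac12,3],\\ c_{k+1}&=(1+\theta_k)W_k-(1+\theta_{k+1})W_{k+1}\in[\tfrac12W_k,2W_k],\end{aligned}\tag{5}$$

where the subtracted term is absent when $k=n-1$. All coefficients are positive, so each $H_\theta$ is a symmetric norm. Hence so is $\Phi$.

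### B. Training

The pair $(W_k,R_k)$ depends only on $k$ and the number of earlier zeros in $\theta$. The maximum in (4) is therefore a longest-path problem on an acyclic graph with $O(n^2)$ edges, and its epigraph is described by $O(n^2)$ linear inequalities.

This maximum increases with every $V_k$. We may thus replace each $V_k$ by the expression in braces in (2), using the usual slack variables. Training becomes one linear program with $O(d+nN+n^2)$ variables and constraints.

### C. Tracking the Noise

For $f\in\mathcal F_\infty$ define

$$\beta_k=\frac{\phi(\nu_k)}{\sqrt{\nu_k}}\quad(0\le k\le n),\qquad \kappa=\frac{\sum_k\beta_k}{\max_k\beta_k},\qquad h_0=\frac{\sqrt{\nu_n}}{2|\boldsymbol\beta|}.$$

Informally, $\beta_k^2$ measures the information near tube $k$, and $\kappa$ counts the tubes that matter.

Let $f_h\in\mathcal F_\infty$ be the density of $y=\xi+hg$, where $g$ is independent and standard normal. A subscript $h$ marks the associated quantities. Smoothed densities of this kind are also central to the high-dimensional theory of [17]. The following is proved in the appendix.

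*Theorem 3:* Let $0<h\le h_0$.

1) Given $y$, the variable $g$ has mean $h\psi_h(y)$ and is sub-Gaussian with variance proxy 1.
2) $\phi/32\le\phi_h\le\phi$ on $[\nu_n,1]$.
3) $I(f_h)\le\sqrt B\,\nu_n/(hh_0)$.

Now take $h=h_0$ and let $\mathbf y$ be an i.i.d. sample from $f_h$. Write $|y_i|=Q_h(U_i)$ with $U_i$ uniform, and let $U(t)$ be the $\lceil tN\rceil$-th smallest $U_i$. Let $\mathcal E$ be the event that, for all $k\le n$,

$$\tfrac t2\le U(t)\le2t\ \text{ for }t\in\{\nu_k,\tfrac{\nu_k}2,\tfrac{\nu_k}4\},\qquad\sum_i\ln_+\frac{\nu_k}{U_i}\le4N\nu_k.$$

Binomial Chernoff bounds and the identity $\mathbb E\exp(\frac12\ln_+(t/U_i))=1+t$ give $\Pr(\mathcal E^c)\le Ce^{-cN\nu_n}$.

Write $u\approx v$ when $B^{-C}\le u/v\le B^C$.

*Theorem 4:* On $\mathcal E$, every path attaining $\Phi(\mathbf y)$ satisfies

$$c_k/\sqrt{\nu_k}\approx b_k:=(\beta_k/\beta_0)^{1-\mu},\qquad0\le k\le n.$$

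*Proof:* Put

$$\bar D_k=Q_h(\nu_{k+1})-Q_h(\nu_k)=\int_{\nu_{k+1}}^{\nu_k}\lambda_h(t)\frac{dt}t.$$

The two monotonicity properties of $\lambda_h$ give

$$\bar D_k/B\le\bar D_{k+1}\le\bar D_k,\qquad\tfrac12\lambda_h(\nu_k)\le\bar D_k\le\lambda_h(\nu_k)\ln B.\tag{6}$$

We first compare $D_k$ with $\bar D_k$. For $u<t$ we have $Q_h(u)-Q_h(t)\le\lambda_h(t)\ln(t/u)$. Choosing $\epsilon_k=Q_h(\nu_k)$ in (2), and also using $V_k\ge\mathbf y^*(\nu_k)$, gives

$$Q_h(\nu_k)-\lambda_h(\nu_k)\le V_k\le Q_h(\nu_k)+4\lambda_h(\nu_k).$$

Hence $D_k\le11\bar D_k$. Splitting the integral in (2) in half gives $V_k\le\frac12V_{k+1}+\frac12\mathbf y^*(\nu_k/2)$, so

$$D_k\ge\tfrac12\big[Q_h(2\nu_{k+1})-Q_h(\nu_k/4)\big]\ge\tfrac18\int_{8\nu_{k+1}}^{\nu_k}\lambda_h(t)\frac{dt}t\ge\tfrac1{16}\bar D_k.$$

Since $V_0\ge\frac14\mathbf y^*(\frac14)$, we also have $\lambda_h(1)/8\le V_0\le4\lambda_h(1)$.

Let $\theta$ be optimal. For $l>k$ we have $D_l\le176D_k$, so its terms after position $k$ total at most

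$$2\sum_{l>k}W_lD_l\le\tfrac12W_kD_k.$$

Compare $\theta$ with the path that agrees before $k$, differs at $k$, and is zero afterwards. The later terms of that path are non-negative. Therefore

$$(2\theta_k-1)(D_k-R_kV_0)\ge-D_k/2.$$

Set $u_k=\bar D_k/(R_kV_0)$. With (6), this gives:

- If $\theta_k=1$, then $u_k\ge1/32$ and $u_{k+1}\in[u_k/B,u_k]$.
- If $\theta_k=0$, then $u_k\le32$ and $u_{k+1}\in[u_k,Bu_k]$.

As $u_0\in[\frac18,8\ln B]$, induction gives $u_k\in[1/(32B),32B]$ for all $k<n$. By (6) and theorem 3,

$$R_k\approx\lambda(\nu_k)/\lambda(1)=\sqrt{\nu_k}\,\beta_0/\beta_k.$$

Now apply (3), (5) and $\beta_{k+1}\approx\beta_k$. ∎

### D. Accuracy

*Theorem 5:* There is an absolute constant $C_1$ with the following property. Suppose $L\ge1$ and $N/d\ge LB$, and let $n$ be the largest integer with $N\nu_n\ge Ld$. If $f\in\mathcal F_\infty$ satisfies $B^{C_1}\kappa^{2\mu}\le L$, then multi-tube ν-SVR has

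$$\Delta(\hat{\mathbf w},f)\le2h_0\le16LB^{3/2}\Delta^*(f).$$

*Proof:* Let $\rho=\mathbf b^T\boldsymbol\beta/(|\mathbf b||\boldsymbol\beta|)$ and $S_p=\sum_k(\beta_k/\max_j\beta_j)^p$. Since $S_{2-\mu}\ge S_2\ge1$, Hölder's inequality gives

$$\rho^2\ge S_2/S_{2-2\mu}\ge(S_2/S_1)^{2\mu}\ge\kappa^{-2\mu}.$$

Thus $\rho^2N\nu_n\ge B^{C_1}d$.

*One direction.* The error $\hat{\mathbf v}=\mathbf w-\hat{\mathbf w}$ minimises $F(\mathbf v)=N\Phi(\boldsymbol\xi+\mathbf X\mathbf v)$. Fix $\mathbf v$ with $|\mathbf v|=h=h_0$, and put $\mathbf g=\mathbf X\mathbf v/h$ and $\mathbf y=\boldsymbol\xi+h\mathbf g$. Choose an optimal path as a function of $\mathbf y$, and define

$$a(t)=\sum_k\frac{c_k}{\nu_k}1_{\{t\le\nu_k\}},\qquad\alpha(t)=\sum_k\frac{b_k}{\sqrt{\nu_k}}1_{\{t\le\nu_k\}}.$$

The $\nu_k$ are geometric, so $\|\alpha\|\le2|\mathbf b|$ and $\sup\alpha\le2|\mathbf b|/\sqrt{\nu_n}$. On $\mathcal E$, theorem 4 gives $a\approx\alpha$.

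If $|y_i|$ is the $j$-th largest magnitude, set $a_i=\operatorname{sgn}(y_i)N\int_{(j-1)/N}^{j/N}a$. Then $\mathbf a$ is a subgradient of $N\Phi$ at $\mathbf y$, and $|\mathbf a|\le\sqrt N\|a\|$. On $\mathcal E$, fewer than $N\nu_k$ of the $U_i$ lie below $\nu_k/2$. Hence

$$\mathbf a^T\psi_h(\mathbf y)=N\int_0^1a(t)\phi_h'(U(t))\,dt\ge B^{-C}\sum_iZ_i,\qquad Z_i=\alpha(2U_i)\phi_h'(U_i).$$

By theorem 3,

$$\mathbb EZ_i=\sum_k\frac{b_k\phi_h(\nu_k/2)}{\sqrt{\nu_k}}\ge\frac{\rho|\mathbf b||\boldsymbol\beta|}{64},\qquad\mathbb EZ_i^2\le\frac{16\sqrt B\,|\mathbf b|^2|\boldsymbol\beta|^2}{\nu_n}.$$

A sum of non-negative i.i.d. variables falls below half its mean with probability at most $\exp(-N(\mathbb EZ)^2/(8\mathbb EZ^2))$; this follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. So for $C_1$ large, except with probability $2e^{-Bd}$,

$$h\,\mathbf a^T\psi_h(\mathbf y)/|\mathbf a|\ge B^{-C}\rho\sqrt{N\nu_n}\ge2\sqrt{Bd}.$$

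By part 1 of theorem 3, $\mathbf a^T\mathbf g\ge|\mathbf a|\sqrt{Bd}$ except with further probability $e^{-Bd/2}$.

This is the component along $\mathbf v$ of $\mathbf X^T\mathbf a\in\partial F(\mathbf v)$. Given $(\boldsymbol\xi,\mathbf g)$, the orthogonal component is $|\mathbf a|$ times a standard normal vector in $d-1$ dimensions. Therefore, except with total probability $4e^{-Bd/4}$, this subgradient is non-zero and within $45^\circ$ of $\mathbf v$.

*All directions.* Choose at most $9^d$ points of length $h_0$ so that every direction is within $15^\circ$ of one of them. With probability above $0.9$ the preceding conclusion holds at all these points. If $\hat{\mathbf v}\ne\mathbf 0$, take the point $\mathbf v$ closest to it in direction. Convexity gives $(\mathbf X^T\mathbf a)^T\hat{\mathbf v}\le(\mathbf X^T\mathbf a)^T\mathbf v$, so $|\hat{\mathbf v}|\cos60^\circ\le h_0$. This proves the first inequality.

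*Known noise.* Now let $h=h_0/(LB^{3/2})$ and draw $\mathbf w$ uniformly from the ball of radius $h$. The function $s\mapsto\mathbb E[-\ln f_h(\xi+sg)]$ is even and convex, so $\mathbb E[-\ln f_h(z_i)]$ is at most the entropy $\operatorname{Ent}(f_h)$. The mutual information between $\mathbf w$ and the data is therefore at most

$$N[\operatorname{Ent}(f_h)-\operatorname{Ent}(f)]=N\int_0^hsI(f_s)\,ds\le\frac{\sqrt B\,N\nu_nh}{h_0}\le d.$$

Here we used de Bruijn's identity [18], theorem 3 and $N\nu_n<LBd$. A ball of radius $h/8$ has prior mass at most $8^{-d}$. By Fano's inequality [19], any estimator is within $h/8$ of $\mathbf w$ with probability at most $(d+\ln2)/(d\ln8)<0.9$. Hence $\Delta^*(f)\ge h/8$. ∎

## IV. A Lower Bound for All Convex Regressors

### A. The Noise Family

Let $r$ be a sufficiently large integer, and set

$$s_\ell=2^{-28r\ell},\qquad M=1/s_r,\qquad m=M^3,\qquad\tau_j=M^{-18j},\qquad\Psi=M^{9m}.$$

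For $\omega\in\Omega=\{0,\ldots,r\}^m$, let $f_\omega$ have profile

$$\phi_\omega(t)=\sum_{j=0}^{m-1}\sqrt{\tau_j}\,\min\Big\{\frac t{\tau_js_{\omega_j}},1\Big\}.\tag{7}$$

This density falls in $m$ well-separated stages, and $\omega_j$ sets the steepness of stage $j$. We have $f_\omega\in\mathcal F_{m+1}$ and

$$t\le\phi_\omega(t)\le2,\qquad\phi_\omega'\le\Psi,\qquad I_\omega\ge\sum_j1/s_{\omega_j}.$$

In particular $(1-t)/2\le Q_\omega(t)\le\ln(1/t)$.

### B. Monotone Scores

The subgradients of a convex function form a monotone operator. The next theorem shows that even an approximately monotone operator cannot stay aligned with all the scores $\phi_\omega'$.

*Theorem 6:* Let $a_\omega$, $\omega\in\Omega$, be non-zero, non-negative, non-increasing functions in $L^2(0,1)$. Suppose that for all $\omega,\omega'$ we have $\|a_\omega\|\le\Psi^3\|a_{\omega'}\|$ and

$$\langle a_\omega-a_{\omega'},Q_\omega-Q_{\omega'}\rangle\ge-\Psi^{-3}(\|a_\omega\|+\|a_{\omega'}\|).\tag{8}$$

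Then some $\omega$ satisfies $\langle a_\omega,\phi_\omega'\rangle\le C2^{-r/2}\|a_\omega\|\sqrt{I_\omega}$.

*Proof:* Draw the $\omega_j$ independently with probabilities $\pi_\ell\propto2^\ell s_\ell$, so that $2^{\ell-1}s_\ell\le\pi_\ell\le2^\ell s_\ell$. The norms $\|a_\omega\|$ occupy at most $M^4$ dyadic intervals. After a common rescaling, there is thus a set $\Omega_0$ of probability at least $M^{-4}$ on which $\frac14\le\|a_\omega\|\le\frac12$.

*Step 1: a measure of weight.* For $\omega\in\Omega_0$ let $A_\omega$ be the primitive of $a_\omega$. It is concave and non-decreasing, and $A_\omega(t)\le\sqrt t/2$. Put $\chi(v)=\min\{1-v,1-s_1\}_+$ and

$$T_j^\omega(s)=\frac1{\sqrt{\tau_j}}\int_0^sA_\omega(\tau_ju)\chi(u/s)\frac{du}u,\qquad0<s\le1.$$

We need three properties. First, concavity of $A_\omega$ and $\int_0^1\chi\ge\frac13$ give

$$\frac{A_\omega(\tau_js)}{3\sqrt{\tau_j}}\le T_j^\omega(s)\le1.\tag{9}$$

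Second, $T_j^\omega$ is convex in $\ln s$. Indeed, $\chi$ is non-increasing, so $T_j^\omega$ is a positive mixture over $v$ of the functions $\int_0^{vs}A_\omega(\tau_ju)\,du/u$. Their derivatives in $\ln s$ are non-decreasing.

Third, Hardy's inequality gives $\|A_\omega(t)/t\|\le1$. By Cauchy–Schwarz, for any index set $S$,

$$\sum_{j\in S}T_j^\omega(s)\le\Big\|\sum_{j\in S}\tau_j^{-1/2}1_{[0,\tau_js]}\Big\|\le\sqrt{2s|S|}.\tag{10}$$

*Step 2: the effect of monotonicity.* Suppose $\omega,\omega'\in\Omega_0$ agree before position $j$, with $\omega_j=\ell-1$ and $\omega_j'=\ell$. Their profiles agree on $[\tau_j,1]$. For $u\le1$, (7) gives

$$\phi_\omega(\tau_ju)/\sqrt{\tau_j}=\min\{u/s_{\omega_j},1\}+e(u),\qquad0\le e(u)\le4M^{-8},$$

and likewise for $\omega'$. Dropping $e(u)$ changes the reciprocal by at most $\min\{1/u,4M^{-8}/u^2\}$, whose integral against $\sqrt u$ is $O(M^{-4})$. Without $e(u)$, the two reciprocals differ by exactly $(s_{\ell-1}/u)\chi(u/s_{\ell-1})$. So (1) gives, for $\zeta\in\{\omega,\omega'\}$,

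$$\langle a_\zeta,Q_\omega-Q_{\omega'}\rangle=\tau_j\big[s_{\ell-1}T_j^\zeta(s_{\ell-1})+O(M^{-4})\big].$$

Since $\tau_j\ge\Psi^{-2}$ and $s_{\ell-1}\ge1/M$, (8) implies

$$T_j^{\omega'}(s_{\ell-1})\le T_j^\omega(s_{\ell-1})+C/m.\tag{11}$$

*Step 3: choice of $\omega$.* Let $S_\ell=\{j:\omega_j=\ell\}$. Fix $\ell\ge1$. Define $\gamma_j$ as the maximum of $T_j^{\omega'}(s_{\ell-1})$ over those $\omega'\in\Omega_0$ that agree with $\omega$ before $j$ and have $\omega_j'=\ell$. If there are none, put $\gamma_j=0$. Then $\gamma_j\in[0,1]$ depends only on $\omega_0,\ldots,\omega_{j-1}$.

On $[0,1]$ we have $2^\gamma\le1+\gamma$ and $2^{-\gamma}\le1-\gamma/2$. Successive conditioning shows that the exponential of each of

$$\ln2\sum_{j\in S_\ell}\gamma_j-\pi_\ell\sum_j\gamma_j,\qquad\frac{\pi_{\ell-1}}2\sum_j\gamma_j-\ln2\sum_{j\in S_{\ell-1}}\gamma_j\tag{12}$$

has mean at most one. Each therefore exceeds $5\ln M$ with probability at most $M^{-5}$. Also, for each $0\le\ell\le r$, the bounds $\pi_\ell m/2\le|S_\ell|\le2\pi_\ell m$ fail with probability at most $2e^{-M^2/16}$.

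Summed over $\ell$, these failure probabilities are less than $M^{-4}$. Fix an $\omega\in\Omega_0$ for which no failure occurs.

*Step 4: geometric decay.* Put $Y_\ell(s)=\pi_\ell^{-1}\sum_{j\in S_\ell}T_j^\omega(s)$. By (10),

$$Y_\ell(s)\le3\sqrt{ms/s_\ell}.$$

For $j\in S_\ell$ we have $T_j^\omega(s_{\ell-1})\le\gamma_j$. For $j\in S_{\ell-1}$, (11) gives $\gamma_j\le T_j^\omega(s_{\ell-1})+C/m$. The bounds on (12) now yield

$$Y_\ell(s_{\ell-1})\le2Y_{\ell-1}(s_{\ell-1})+CM\ln M.$$

Since $\ln s_\ell=\frac18\ln s_{\ell-1}+\frac78\ln(16^{-r}s_\ell)$, convexity in $\ln s$ gives

$$Y_\ell(s_\ell)\le\tfrac18Y_\ell(s_{\ell-1})+Y_\ell(16^{-r}s_\ell)\le\tfrac14Y_{\ell-1}(s_{\ell-1})+C4^{-r}\sqrt m.$$

Here we used $M\ln M\le4^{-r}\sqrt m$. Starting from $Y_0(1)\le3\sqrt m$, we obtain $Y_\ell(s_\ell)\le C4^{-\ell}\sqrt m$. By (7) and (9),

$$\langle a_\omega,\phi_\omega'\rangle=\sum_j\frac{A_\omega(\tau_js_{\omega_j})}{\sqrt{\tau_j}\,s_{\omega_j}}\le3\sum_\ell\frac{\pi_\ell}{s_\ell}Y_\ell(s_\ell)\le C\sqrt m.$$

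On the other hand, $I_\omega\ge|S_r|/s_r\ge2^rm/4$ and $\|a_\omega\|\ge\frac14$. ∎

### C. From Regressors to Scores

An accurate regressor must have a well-aligned subgradient, even if its cost is not smooth. The proof is in the appendix.

*Theorem 7:* Let $N/d\ge\Psi^{50}$, and let $f=f_\omega$ and $I=I_\omega$.

1) $\Delta^*(f)\le C\sqrt{d/(NI)}$.
2) Suppose a convex regressor has $\Delta(\hat{\mathbf w},f)<J\sqrt{d/(NI)}$, where $1\le J\le\sqrt\Psi$. Then there are $\mathbf r$ and a non-zero $\mathbf a\in\partial\Phi(\mathbf r)$ with

$$\|\mathbf r^*-Q_\omega\|\le\Psi^{-6},\qquad\langle\mathbf a^*,\phi_\omega'\rangle\ge(c/J)\|\mathbf a^*\|\sqrt I.$$

Let $f_{\omega,\sigma}$ be the density of $\sigma\xi$ when $\xi\sim f_\omega$.

*Theorem 8:* There is an absolute $c_1>0$ such that, if $r$ is sufficiently large and $N/d\ge\Psi^{50}$, every convex regressor satisfies

$$\Delta(\hat{\mathbf w},f_{\omega,\sigma})\ge c_12^{r/2}\sigma\sqrt{d/(NI_\omega)}$$

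for some $\omega\in\Omega$ and $\sigma>0$.

*Proof:* Suppose not, and put $J=c_12^{r/2}$ and $\delta=\Psi^{-6}$. Apply theorem 7 to $\Phi(\sigma\,\cdot)$ for every $\omega$ and every $\sigma\in(1+\delta)^{\mathbb Z}$. This gives points $\mathbf r$ with $\|\mathbf r^*/\sigma-Q_\omega\|\le\delta$, each with a well-aligned subgradient.

Their costs tend to zero as $\sigma\to0$ and to infinity as $\sigma\to\infty$. So for each $\omega$ there are adjacent scales $\sigma_\omega$ and $(1+\delta)\sigma_\omega$ whose points satisfy

$$\Phi(\mathbf r_\omega^-)\le1<\Phi(\mathbf r_\omega^+).$$

Let $e_\omega=\mathbf a^*/\|\mathbf a^*\|$, where $\mathbf a$ is the chosen subgradient at $\mathbf r_\omega^+$. Every signed permutation of $\mathbf r_{\omega'}^-$ costs less than $\mathbf r_\omega^+$. The subgradient and rearrangement inequalities therefore give

$$\sigma_{\omega'}(\langle e_\omega,Q_{\omega'}\rangle-\delta)\le(1+\delta)\sigma_\omega(\langle e_\omega,Q_\omega\rangle+\delta).\tag{13}$$

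We have $\Psi\int e_\omega\ge\langle e_\omega,\phi_\omega'\rangle\ge1/\Psi$. As $e_\omega$ and $Q_{\omega'}$ are both non-increasing,

$$\langle e_\omega,Q_{\omega'}\rangle\ge\int e_\omega\int Q_{\omega'}\ge\Psi^{-2}/4.\tag{14}$$

Set $a_\omega=e_\omega/(\sigma_\omega\langle e_\omega,Q_\omega\rangle)$. Then (13) and (14) imply

$$\langle a_\omega,Q_{\omega'}\rangle\le(1+10\Psi^{-4})\langle a_{\omega'},Q_{\omega'}\rangle.$$

Together with (14) and $\|Q_{\omega'}\|\le\sqrt2$, this gives $\|a_\omega\|\le\Psi^3\|a_{\omega'}\|$. Adding the same inequality with $\omega,\omega'$ exchanged gives (8). Theorem 6 then forces $c/J\le C2^{-r/2}$, which is false for small enough $c_1$. ∎

## V. Performance for Log-Concave and Polynomial Noise

### A. Proof of Theorem 1 for Log-Concave Noise

For the lower bound, take the largest $r$ with $M^4=2^{112r^2}\le\Lambda$. Then $m+1\le K$ and $50\ln\Psi\le M^4\le\ln(N/d)$. Theorem 8 and part 1 of theorem 7, rescaled, give

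$$\Pi(\mathcal F_K)\ge c2^{r/2}\ge e^{c\sqrt{\ln\Lambda}}.$$

For the upper bound, we always have $\kappa\le n+1\le\ln(N/d)$. If $f\in\mathcal F_K$ with $K$ finite, its profile is a positive combination of at most $K$ functions $\min\{t,u\}$. The contribution of each to $\boldsymbol\beta$ consists of at most two geometric sequences, and sums to at most three times its maximum. Hence $\kappa\le3\Lambda$ in all cases.

Choose

$$B=\max\{10^{12},e^{\sqrt{\ln\Lambda}}\},\qquad L=B^{C_1+28}.$$

Since $2\mu=4\ln1000/\ln B$, we have $\kappa^{2\mu}\le B^{28}$. Also $N/d\ge LB$ when $n_0$ is large. Theorem 5 gives $\Pi(\mathcal F_K)\le B^C\le e^{C\sqrt{\ln\Lambda}}$. ∎

### B. Proof of Theorem 1 for Polynomial Noise

The quantity $\kappa$ is scale invariant, so take $2f(y)=e^{-|y|^p}/\Gamma(1+1/p)$. Then

$$\mathbb E\psi(\xi)^4=\frac{p^3\Gamma(4-3/p)}{\Gamma(1+1/p)}\le7p^3.$$

Hölder's inequality and $\phi(1)\le2$ give $\phi(t)\le2\min\{1,pt\}^{3/4}$. Also $\Pr(|\xi|>1)\le1/p$, so $\phi(t)\ge2f(1)\ge1/e$ for $t\ge1/p$.

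Let $\nu_k$ be the smallest tube level that is at least $1/p$. Then $\beta_k\ge1/(e\sqrt{\nu_k})$. The terms $\beta_j$ with $j\le k$ sum to at most $3/\sqrt{\nu_k}$. Any later terms sum to at most $3\sqrt p\le3\sqrt{B/\nu_k}$.

Thus $\kappa\le10\sqrt B$ for every $p$. Theorem 5 with $B=10^{12}$ and $L=B^{C_1+1}$ gives $\Pi(\mathcal P)\le C$. ∎

### C. A Fixed Noise Law

The lower bound does not require the noise to change with $N$.

*Theorem 9:* Fix $d$. For every sequence of scale-equivariant convex regressors and every $J$, there are a finite $K$ and a density $f\in\mathcal F_K$ with

$$\limsup_{N\to\infty}\sqrt{NI(f)/d}\ \Delta(\hat{\mathbf w},f)\ge J.$$

*Proof:* Fix a large $r$ with $c_12^{r/2}\ge J$. Equivariance allows $\sigma=1$ in theorem 8. The set $\Omega$ is finite, so one $\omega$ occurs for infinitely many $N$. ∎

For the adaptive estimators of [5], the same limit is bounded by an absolute constant at every such $f$. The loss therefore comes from fixing a convex cost in advance.

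## VI. Conclusion

We have asked whether the mechanism by which ν-SVR adapts to the noise variance can be extended to the form of the noise. Exact adaptation fails for any two forms. Adaptation up to a constant factor is possible for all polynomial noise at once. For all symmetric log-concave noise the optimal factor is $\exp(\Theta(\sqrt{\ln\ln(N/d)}))$, and a single linear program attains it.

These results concern Gaussian features without regularisation. The constant in the exponent is not determined, and the constants in our construction are far too large to serve as practical settings.

## Appendix: Proofs of Theorems 3 and 7

*Proof of theorem 3:* 1) Given $y$, the density of $g$ is proportional to $e^{-g^2/2}f(y-hg)$. Completing the square gives

$$\mathbb E[e^{sg}\mid y]=e^{s^2/2}f_h(y-hs)/f_h(y)\le e^{s^2/2+sh\psi_h(y)},$$

by log-concavity of $f_h$. The mean is $h\psi_h(y)$ and the variance is $1-h^2\psi_h'(y)$. In particular $\psi_h'\le h^{-2}$.

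2) Let $G(y)=2\Pr(\xi>y)$. Extend $\phi$ to a concave function on $[0,2]$ by $\phi(2-t)=\phi(t)$ and $\phi(0)=0$. Then $2f=\phi\circ G$ almost everywhere. The variable $U=G(Q_h(t)-hg)$ has $\mathbb EU=t$ and $\mathbb E\phi(U)=\phi_h(t)$. Jensen's inequality gives $\phi_h\le\phi$ on all of $(0,1]$.

Let $\nu_n\le t\le\frac14$, so that $h\le\lambda(t)/2$. Where $G\ge t/2$ we have $|(\ln G)'|\le2/\lambda(t)$. If $G(Q_h(t))<t/2$, it follows that $U\le\frac t2e^{g_+}$. This is impossible because $\mathbb Ee^{g_+}<2$.

Hence $\Pr(U\ge t/2)\ge\frac12$. Markov's inequality gives $\Pr(U>1)\le\frac14$. Thus $\phi_h(t)\ge\phi(t/2)/4\ge\phi(t)/8$. For $t>\frac14$, use $\phi_h(t)\ge\phi_h(\frac14)$ and $\phi(\frac14)\ge\phi(t)/4$.

3) By concavity,

$$\int_{\nu_{k+1}}^{\nu_k}\phi_h'^2\le\frac{\phi(\nu_{k+1})\phi(\nu_k)}{\nu_{k+1}}=\sqrt B\,\beta_k\beta_{k+1}.$$

Integration by parts in $y$, with $\psi_h'\le h^{-2}$, gives $\int_0^u\phi_h'^2\le\phi_h'(u)\phi_h(u)+u/h^2$. So for $u\le\nu_n$,

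$$\int_0^{\nu_n}\phi_h'^2\le\phi_h'(u)\phi(\nu_n)+\frac u{h^2}\le\frac{\phi(\nu_n)^2}u+\frac u{h^2}.$$

Taking $u=h\phi(\nu_n)$ and summing,

$$I(f_h)\le\sqrt B\,|\boldsymbol\beta|^2+\frac{2\sqrt{\nu_n}\,|\boldsymbol\beta|}h\le\frac{\sqrt B\,\nu_n}{hh_0}.\qquad∎$$

*Proof of theorem 7:* We drop the subscript $\omega$. Note that $\ln f$ is $\Psi$-Lipschitz, $1\le I\le\Psi^2$ and $\Pr(|\xi|>y)\le e^{-y}$.

1) Least squares on half the sample gives $\mathbf w_0$ whose error $\mathbf v=\mathbf w-\mathbf w_0$ satisfies $|\mathbf v|\le C\sqrt{d/N}$ with probability at least $0.95$. Add to $\mathbf w_0$ the average of $\mathbf x_i\psi(z_i-\mathbf w_0^T\mathbf x_i)/I$ over the other half.

Condition on such a $\mathbf v$. Gaussian integration by parts, the Lipschitz bound and $\int f\,d\psi=I$ give

$$\mathbb E[\mathbf x\psi(\xi+\mathbf v^T\mathbf x)]=\mathbf v\int f_{|\mathbf v|}\,d\psi=\mathbf vI\big(1+O(\Psi|\mathbf v|)\big).$$

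The second moment is at most $I\,\mathbb E[|\mathbf x|^2e^{\Psi|\mathbf v^T\mathbf x|}]\le CId$. The corrected estimator thus has total variance $O(d/(NI))$ and bias $O(\Psi d/N)=O(\sqrt{d/(NI)})$. Chebyshev's inequality finishes the proof.

2) Take $\mathbf w=\mathbf 0$. Put $h=J\sqrt{d/(NI)}$ and $u=4h/\sqrt d$. The error $\hat{\mathbf v}=-\hat{\mathbf w}$ has a coordinate, say the first, with $\mathbb E[\hat v_1^21_{\{|\hat{\mathbf v}|\le h\}}]\le h^2/d$. So with probability at least $0.83$, both $|\hat{\mathbf v}|\le h$ and $\hat v_1<u$.

Write $\mathbf X=(\mathbf g,\mathbf X')$ and define the convex function

$$\tilde\Phi(\mathbf y)=\min_{|\mathbf v'|\le h}\Phi(\mathbf y+\mathbf X'\mathbf v').$$

At $\mathbf y=\boldsymbol\xi+u\mathbf g$ it almost surely has a gradient $\mathbf a$. Let $\mathbf r=\mathbf y+\mathbf X'\mathbf v'$, with $\mathbf v'$ the minimiser of least norm. Then $\mathbf a\in\partial\Phi(\mathbf r)$, because $\Phi(\mathbf r+\mathbf e)\ge\tilde\Phi(\mathbf y+\mathbf e)$ for all $\mathbf e$, with equality at $\mathbf e=\mathbf 0$. On the event above, $\hat v_1$ minimises $s\mapsto\tilde\Phi(\boldsymbol\xi+s\mathbf g)$. Hence

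$$\Pr(\mathbf a^T\mathbf g<0)\le0.17.\tag{15}$$

The $L^1$ distance between two quantile functions equals that between the distribution functions. This gives $\mathbb E\|\boldsymbol\xi^*-Q\|_1\le2/\sqrt N$ and $\mathbb E\|\psi(\boldsymbol\xi)^*-\phi'\|_1\le\Psi/\sqrt N$. Interpolating with $L^3$ and $L^\infty$ respectively,

$$\mathbb E\|\boldsymbol\xi^*-Q\|\le CN^{-1/8},\qquad\mathbb E\|\psi(\boldsymbol\xi)^*-\phi'\|\le\Psi N^{-1/4}.$$

Also $\mathbb E|\mathbf r-\boldsymbol\xi|/\sqrt N\le Ch$. The event $\mathcal G=\{\|\mathbf r^*-Q\|\le\Psi^{-6}\}$ therefore has probability at least $0.9$. It is determined by $(\mathbf y,\mathbf X')$. On it $\mathbf r\ne\mathbf 0$, so $\mathbf a\ne\mathbf 0$, and we rescale to $|\mathbf a|=1$.

Given $(\mathbf y,\mathbf X')$, the $g_i$ are independent and log-concave. Their densities are bounded by an absolute constant, since $u\Psi\le1$. So $\mathbf a^T\mathbf g$ is conditionally log-concave with variance at least $c$. Integration by parts shows that its conditional mean is

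$$\bar m=u\,\mathbb E[\mathbf a^T\psi(\boldsymbol\xi)\mid\mathbf y,\mathbf X'].$$

A log-concave variable lies below its mean with probability at least $1/e$, and its density is at most the reciprocal of its standard deviation ([20], lemmas 5.4 and 5.5). Hence, on $\mathcal G$,

$$\Pr(\mathbf a^T\mathbf g<0\mid\mathbf y,\mathbf X')\ge1/e-C\bar m_+.$$

Let $\rho$ be the supremum of $\langle\mathbf a^*,\phi'\rangle/(\|\mathbf a^*\|\sqrt I)$ over all non-zero subgradients at points with $\|\mathbf r^*-Q\|\le\Psi^{-6}$. On $\mathcal G$, rearrangement gives

$$\mathbf a^T\psi(\boldsymbol\xi)\le\sqrt N\big(\rho\sqrt I+\|\psi(\boldsymbol\xi)^*-\phi'\|\big).$$

Taking expectations and using (15),

$$0.17\ge0.9/e-CJ(\rho+\Psi N^{-1/4}).$$

Since $J\Psi N^{-1/4}\le\Psi^{-11}$, we conclude that $\rho>c/J$. ∎
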